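# Curved Modes: The Limits of Covariance Design for Sampling-based MPC on Unstable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based Model Predictive Control (MPC) can be made far more efficient by shaping the sampling covariance at a fixed determinant. For an unstable linear system, a good covariance reduces the number of rollouts needed to find a low-cost trajectory from exponential in the horizon $H$ to constant. We ask how much of this gain survives a nonlinear residual, and answer for all systems that are analytic near an equilibrium with controllable, invertible linearization. With the best mean and the best covariance of determinant at least $e^{-\Lambda}$, the number of rollouts is $\exp(\gamma_fH-\Theta(\sqrt\Lambda))$ whenever $\gamma_f>0$ and $H\log H\ll\Lambda\ll H^2$. Here $\gamma_f$ is the total growth rate of the unstable modes that no change of state coordinates makes exactly linear. For a generic residual, however small, this includes every unstable mode. For actuator nonlinearities we also find the exact coefficient of $\sqrt\Lambda$, a covariance that attains it, and the critical determinant at which the exponential cost disappears.

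## 1 Introduction

Model Predictive Path Integral Control (MPPI; Williams et al., 2017) draws control sequences from a Gaussian, rolls them out in open loop, and favors those with low cost. The covariance $\Sigma$ decides which rollouts it ever sees. CoVO-MPC (Yi et al., 2024) turned this choice into an optimization problem: fix the sampling volume $\det\Sigma=\alpha$ and fit the shape of $\Sigma$ to the system. The possible gain is very large. For unstable linear systems, Pan et al. (2026) show that isotropic sampling needs exponentially many rollouts in $H$, while a designed covariance of unit determinant needs only a constant number.

These designs are derived for linear dynamics and applied to nonlinear robots. Yi et al. connect the two settings through linear systems with a small nonlinear residual. Their bound concerns infinitely many samples and contains a factor $\|A^{3H}\|$. It leaves open what the residual does to the covariance design problem itself. *Could some other covariance, chosen with full knowledge of the residual, recover the linear gain?*

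In general none can. Consider
$$x_{h+1}=2x_h+u_h+\varepsilon\sin u_h,$$
with $\det\Sigma=1$, and ask for one rollout of cost $O(H)$. A constant number of rollouts suffices at $\varepsilon=0$. For any fixed $\varepsilon>0$, we show that every mean and covariance needs at least $2^{H-O(\sqrt{H\log H})}$. The number stays exponential until $\det\Sigma$ falls to about $2^{-H^2/3}$. The paper makes three contributions.

- We determine the optimal exponent for general analytic systems. Covariance design removes exactly the unstable modes that lie in a *linear factor* of the dynamics. On the other modes it saves only a factor $\exp\Theta(\sqrt{\log(1/\alpha)})$. The lower bound also covers log-concave proposals, mixtures and adaptive schemes, and it separates all of them exponentially from sampling with state feedback.
- For actuator nonlinearities we compute this saving with its exact constant, for any number of inputs and unstable modes, and we locate the critical determinant.
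- We construct a covariance that attains the constant. Its noise level increases along the horizon at rates set by the unstable eigenvalues.

## 2 Preliminaries and Related Work

**Notations.** States are $x_h\in\mathbb R^n$, inputs are $u_h\in\mathbb R^m$, and $U=u_{1:H}\in\mathbb R^d$ with $d=mH$. The Euclidean unit ball is $\mathcal B$. Positive constants $c,C$ may change from line to line. They depend on the problem data, but not on $H$, $\Lambda$ or the sampler. Throughout, $H$ is sufficiently large.

### 2.1 Unstable Modes

For a matrix $A$, let $\ell_1\ge\dots\ge\ell_s>0$ be the log-moduli of the eigenvalues outside the closed unit disc, with multiplicity, and put $\gamma(A)=\sum_i\ell_i$. Let $\Pi$ be the corresponding spectral projector and $A_u$ the restriction of $A$ to its range. Any solution of $x_{h+1}=Ax_h+e_h$ satisfies
$$\max_{h\le H+1}\|x_h\|\le CH^n\Big(\|x_1\|+\|\Pi x_{H+1}\|+\max_h\|e_h\|\Big).\tag{1}$$
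To see this, solve the unstable part backward and the rest forward.

The number $\gamma(A)$ is familiar from the data-rate theorem (Nair and Evans, 2004) and from invariance entropy (Colonius and Kawan, 2009). Our Lemma 4 is a volume estimate of the kind used there and by Bowen and Ruelle (1975). Long stays near an unstable equilibrium under white noise are studied by Bakhtin and Chen (2019). In our problem the correlations of the noise are chosen to defeat the instability, and for linear systems they succeed.

### 2.2 Covariance Design and Sample Complexity

The closest works are Yi et al. (2024), who propose $\Sigma\propto D^{-1/2}$ for a cost with Hessian $D$, and Pan et al. (2026). The latter measure sample complexity by the probability of one low-cost rollout, as we do. They also prove that their optimal covariance is equivalent to sampling with feedback when the dynamics are linear. We show that this equivalence fails under arbitrarily small residuals.

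Exponential lower bounds are known for proposals that are independent across time (arXiv:2612.09522). Ito et al. (2026) bound the effective sample size in linear-quadratic problems. Lei et al. (2026) and Fiedler and Borghi (2026) give finite-sample guarantees for a given proposal. We know of no earlier exponential lower bound that holds for every covariance of a given determinant.

Testing curvature against convex bodies of given volume is the idea behind Oberlin's affine curvature condition (see Gressman, 2019). The inequality of Carbery and Wright (2001) gives anti-concentration for log-concave laws, but its exponent degrades with the polynomial degree, so it does not yield the exact rate. Linearization of a whole discrete-time system by a state transformation is classical (see Mullari and Kotta, 2021). We need a partial version and prove it directly.

## 3 Problem Formulation

We study one planning problem with a known initial state $x_1$:
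$$x_{h+1}=f(x_h,u_h)=Ax_h+Bu_h+g(x_h,u_h),\qquad J(U)=\sum_{h=1}^{H+1}x_h^\top Qx_h+\sum_{h=1}^Hu_h^\top Ru_h,$$
where $Q,R\succ0$. A rollout *succeeds* if $J(U)\le\bar J$, for a fixed level $\bar J$. The following assumption holds throughout.

**Assumption 1.** The map $f$ is locally Lipschitz, and real analytic near $(0,0)$, with $g(0,0)=0$ and $Dg(0,0)=0$. The matrix $A$ is invertible and $(A,B)$ is controllable. Some finite input sequence steers $x_1$ to $0$ at a cost below $\bar J$.

By local controllability, the last condition holds for every $\bar J$ above the optimal infinite-horizon cost. Write $\Lambda=\log(1/\alpha)$ and define
$$N_H(\Lambda)=\Big[\sup\big\{\mathbb P(J(\mathcal U)\le\bar J):\ \mathcal U\sim\mathcal N(U_{\rm in},\Sigma),\ \det\Sigma\ge e^{-\Lambda}\big\}\Big]^{-1}.$$
This is the expected number of rollouts until the first success, under the best mean and covariance. The designer may know $f$ and the optimizer $U^*$. The determinant bound forces the sampler to keep exploring.

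Our lower bounds apply to a larger class. Call a probability density *$\Lambda$-admissible* if it is at most $e^{\Lambda/2}$ and its superlevel sets are convex. The Gaussians above are admissible. So are all log-concave and Student densities that obey the same bound.

**Example 1 (Linear dynamics).** If $g=0$, then $J(U)=J^*+(U-U^*)^\top D(U-U^*)$. By (1), $U^\top DU$ is within polynomial factors of $\|U\|^2+\|\Pi x_{H+1}\|^2$, for the rollout from $0$. By controllability, $D$ therefore has $s$ eigenvalues $e^{2\ell_iH}H^{O(1)}$, and its other eigenvalues are $H^{O(1)}$.

Sample from $\mathcal N(U^*,H^{-a}D^{-\theta})$ with $a$ large and $\theta\in[0,1]$. Then $J-J^*=H^{-a}\xi^\top D^{1-\theta}\xi$ for a standard Gaussian $\xi$, so $e^{(1-\theta)\gamma(A)H}H^{O(1)}$ rollouts are needed. Isotropic sampling has exponent $\gamma(A)$, the CoVO-MPC shape halves it, and the inverse Hessian removes it.

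## 4 Main Theoretical Results

Which of the gains in Example 1 remain when $g\neq0$, and how much sampling volume must be given up to recover the others? Section 4.1 answers for general systems. Section 4.2 gives exact constants for actuator nonlinearities. The proofs are in Appendix A.

### 4.1 The Optimal Exponent for General Systems

**Definition 1.** A *linear factor* of $f$ is an analytic submersion $\psi$ from a neighborhood of $0\in\mathbb R^n$ to some $\mathbb R^j$, $j\ge0$, such that $\psi(0)=0$ and
$$\psi(f(x,u))=\bar A\psi(x)+\bar Bu$$
near $(0,0)$, for constant matrices $\bar A,\bar B$. The *curved instability* of $f$ is $\gamma_f=\gamma(A)-\max\gamma(\bar A)$, where the maximum is over linear factors.

The definition allows a change of state coordinates, but no feedback and no change of input.

**Theorem 1.** *For all $\Lambda\ge CH\log H$,*
$$\gamma_fH-C\sqrt\Lambda\ \le\ \log N_H(\Lambda)\ \le\ \max\{\gamma_fH-c\sqrt\Lambda,\ \log2\}.$$
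*Moreover, every $\Lambda$-admissible density succeeds with probability at most $e^{-\gamma_fH+C\sqrt\Lambda}$. There is also $r_0>0$ such that, for $r\le r_0$, every such density keeps all $\|x_h\|$ and $\|u_h\|$ below $r$ with probability at most $e^{-(\gamma_f-Cr)H+C\sqrt\Lambda}$.*

The admissible class grows with $\Lambda$. Hence, when the volume per step is constant, so that $\Lambda=O(H)$, at least $e^{\gamma_fH-O(\sqrt{H\log H})}$ rollouts are needed. The last statement of the theorem shows that even staying near the equilibrium is exponentially unlikely.

The square root has a simple meaning. Freezing the first $\tau$ inputs to precision $e^{-C\tau}$ uses $O(\tau^2)$ of the budget $\Lambda$ and effectively shortens the horizon by $\tau$. Theorem 1 says that, up to constants, no pattern of correlations does better against the curved modes.

**Proposition 1.** *Fix $(A,B)$. If the quadratic Taylor part of $g$ lies outside a proper algebraic set, then $\gamma_f=\gamma(A)$.*

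For a generic residual, the best covariance with $H\log H\ll\Lambda\ll H^2$ thus has the exponent that isotropic sampling has in Example 1.

**Example 2.** The system $y^+=2y+u$, $z^+=z/2+y^2+u$ is nonlinear, but $y$ is a linear factor and $\gamma_f=0$.

The inverted pendulum $\theta^+=\theta+\Delta v$, $v^+=v+\Delta(\sin\theta+u)$, with $0<\Delta<1$, has $\gamma_f=\log(1+\Delta)$. Otherwise there would be a scalar factor with $\bar A=1+\Delta$. Differentiating its equation in $u$ shows that $\partial_v\psi$ is a constant, which is nonzero by controllability. So we may take $\psi=v+a(\theta)$. Differentiating in $v$ gives $a'=1$, and the equation then reads $\sin\theta=\theta$, a contradiction.

**Corollary 1.** *Let $\Lambda\ge CH\log H$ and $p=e^{-\gamma_fH+C\sqrt\Lambda}$.*

1. *Suppose each of $N$ rollouts is drawn, conditionally on the past, from a mixture of $\Lambda$-admissible densities. Then the probability that any of them succeeds is at most $Np$.*
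2. *Let $\mu$ be $\Lambda$-admissible and $w=e^{-J/\lambda}$, at any temperature $\lambda$. If the MPPI target $\pi\propto w\mu$ gives success probability at least $1/2$, then the effective sample fraction $(\mathbb E_\mu w)^2/\mathbb E_\mu w^2$ is at most $4p$.*

Part 1 is a union bound and part 2 is the Cauchy–Schwarz inequality. Part 1 covers any number of CoVO-MPC iterations with exact Hessians.

Feedback escapes these bounds. Follow the steering sequence of Assumption 1, then apply $Kx_h$ with $A+BK$ stable, and add noise $\mathcal N(0,H^{-4}I)$ to every input. By local exponential stability, this sampler succeeds with probability tending to one. Its density is at most $e^{\Lambda/2}$ for $\Lambda=4mH\log H$, but its superlevel sets bend with the dynamics.

### 4.2 The Exact Trade-off for Actuator Nonlinearities

Now let
$$x_{h+1}=Ax_h+B\varphi(u_h),\qquad\varphi(u)=u+\varepsilon u^k+O(u^{k+1}),\quad\varepsilon\ne0,\quad k\ge2,\tag{2}$$
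where $\varphi$ is real analytic on $\mathbb R$ and acts on each input separately. Thrust that is quadratic in rotor speed has $k=2$, and saturation by $\tanh$ has $k=3$. Assume that $s\ge1$ and that $(A,B_j)$ is controllable for every column $B_j$. Put
$$S=\sum_{i,j=1}^s\min(\ell_i,\ell_j)=\sum_{i=1}^s(2i-1)\ell_i,\qquad\Lambda_*=\frac{m\ell_1}{k}H^2 .$$

**Theorem 2.** *For system (2), the following hold.*

*(a) If $CH\log H\le\Lambda\le mSH^2/(ks^2)$, then*
$$\log N_H(\Lambda)=\gamma(A)H-\sqrt{\frac{kS\Lambda}{m}}+O\!\left(\frac{H\log H}{\sqrt\Lambda}\right).$$

*(b) If $\Lambda\ge\Lambda_*+CH\log H$, then $N_H(\Lambda)\le2$. If $0\le\Lambda\le\Lambda_*-CH\log H$, then $\log N_H(\Lambda)\ge c(\Lambda_*-\Lambda)/H$.*

*(c) Suppose $\varphi''$ is polynomial or periodic and has no real zero of order above $k-2$. Then, for fixed $a$, (a) and (b) remain true with $\bar J$ replaced by any level in $[\bar J,H^a]$.*

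*The lower bounds hold for all $\Lambda$-admissible densities.*

When $\Lambda$ has order $H^2$, part (a) determines $N_H$ up to a polynomial factor. The size $\varepsilon$ of the residual enters only the error term, while its order $k$ enters the leading correction. Part (c), with $k=3$, gives the claims about the example in Section 1.

## 5 The Ramp Covariance

The following Gaussian sampler attains Theorem 2(a). We state it for $x_1=0$, and treat other initial states in Appendix A.4. For an integer $\tau\in[n,H/s]$, let
$$b_i=\tau\sum_{j=1}^s\min(\ell_i,\ell_j),\qquad\chi(t)=\max\Big\{0,\ \max_i\,(b_i-\ell_it)\Big\}.$$
The function $\chi$ has slope $-\ell_i$ on $[(i-1)\tau,i\tau]$ and vanishes after $s\tau$. Choose a real basis $e_1,\dots,e_s$ of the unstable subspace, with $e_i$ in the sum of the generalized eigenspaces of modulus $e^{\ell_i}$.

> **Algorithm 1: Ramp sampling**
>
> **Input:** $\tau$; a gain $K$ with $(A+BK)^n=0$; $\sigma=H^{-a}$ for a large constant $a$.
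>
> 1. For each $i\le s$, let $w_i$ be the minimum-norm input on steps $(i-1)\tau+1,\dots,(i-1)\tau+n$ with $\sum_hA_u^{-h}\Pi B[w_i]_h=e^{-b_i}e_i$.
> 2. Draw independent standard Gaussians $\xi_1,\dots,\xi_H\in\mathbb R^m$ and $\zeta\in\mathbb R^s$.
> 3. From $\hat x_1=0$, run the linear model $\hat u_h=K\hat x_h+\sigma e^{-\chi(h)/k}\xi_h$, $\ \hat x_{h+1}=A\hat x_h+B\hat u_h$.
> 4. Return $\mathcal U=\hat U+\sigma\sum_i\zeta_iw_i$.

The right choice is $\tau\approx\sqrt{k\Lambda/(mS)}$. Step 3 cancels the linear effect of the noise, and the ramp limits its nonlinear effect on mode $i$ to about $e^{-b_i}$. Step 4 cancels what remains by chance. Each unstable mode receives a time interval of the same length, with the fastest mode first.

Xue et al. (2025) use a variance that grows exponentially along the horizon as an annealing heuristic. For one unstable mode, Algorithm 1 supplies a rate: the variance of the injected noise grows by $e^{2\ell_1/k}$ per step until time $\tau$.

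## 6 Limitations and Future Work

The results are asymptotic in $H$, their constants deteriorate as the residual vanishes, and we report no experiments. They concern the rollouts and weights in one planning problem. They do not exclude that a weighted average of failed rollouts has a useful first input, so they do not imply closed-loop instability. Singular covariances, such as spline parameterizations, fall outside the determinant constraint. The exact coefficient of $\sqrt\Lambda$ for state-dependent residuals remains open, as does the extension to time-varying references.

## Appendix A: Proof Details

### A.1 Two Probabilistic Tools

The first lemma reduces admissible densities to narrow Gaussians.

**Lemma 1.** *Fix $a\ge1$. If $G\subset H^a\mathcal B$ is Borel and $\mu$ is $\Lambda$-admissible, then $\mu(G)\le6\sup_\nu\nu(G)+H^{-H}$. Here $\nu$ ranges over Gaussians with $\Sigma\preceq H^{-a}I$ and $\det\Sigma\ge e^{-\Lambda}H^{-CH}$.*

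**Proof.** The sets $\mathcal K_t=\{\mu>t\}\cap H^a\mathcal B$ are convex, and
$$\mu(G)=\int_0^{e^{\Lambda/2}}\operatorname{vol}(G\cap\mathcal K_t)\,dt,\qquad\int_0^\infty\operatorname{vol}\mathcal K_t\,dt\le1.$$
The levels with $\operatorname{vol}\mathcal K_t\le e^{-\Lambda/2}H^{-H}$ contribute at most $H^{-H}$.

Let $\mathcal K$ be the closure of any other $\mathcal K_t$. John's theorem gives $Y\succ0$ and $U_0$ with $U_0+Y\mathcal B\subset\mathcal K\subset U_0+dY\mathcal B$. Thus $\|Y\|\le H^a$ and $\det Y\ge e^{-\Lambda/2}H^{-CH}$. Put $\eta=H^{-2a}/d$, $\mathcal E=\eta Y\mathcal B$ and $\nu_0=\mathcal N(0,\eta^2Y^2/(2d))$. All translates of $\nu_0$ belong to the stated class.

Markov's inequality gives $\nu_0(\mathcal E)\ge1/2$. Convexity gives $\operatorname{vol}(\mathcal K+\mathcal E)\le(1+\eta)^d\operatorname{vol}\mathcal K\le3\operatorname{vol}\mathcal K$. By Fubini's theorem,
$$\tfrac12\operatorname{vol}(G\cap\mathcal K)\le\int_{\mathcal K+\mathcal E}\nu_0(G-U)\,dU\le3\operatorname{vol}(\mathcal K)\sup_\nu\nu(G).$$
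Integrate over $t$. ∎

The second lemma counts preimages by Taylor truncation, in the manner of Yomdin (1987).

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I_j)$, let $E\subset\mathbb R^j$ be Borel, and let $M\ge2$. Suppose a $\mathbb C^j$-valued map $F$ is holomorphic and bounded by $M$ on the complex sup-norm $4$-neighborhood of $E$, and is real at real points. If $|\det DF|\ge\delta\ge1/M$ on $E$, then*
$$\mathbb P(\xi\in E)\le C_j(\log M)^j\,\delta^{-1}\operatorname{vol}F(E).$$

**Proof.** Let $\mathcal C$ be a unit lattice cube that meets $E$ at $t_0$. Within distance $2$ of $t_0$, Cauchy's estimates bound $DF$ and $D^2F$ by $CM$. For $t\in E\cap\mathcal C$, Cramer's rule gives $\|DF(t)^{-1}\|\le CM^j$. Hence $\|DF(t)^{-1}DF-I\|\le1/4$ on the ball of radius $\rho=cM^{-j-1}$ about $t$. In particular, the solutions of $F=y$ in $E\cap\mathcal C$ are $\rho$-separated.

Let $\hat F$ be the Taylor polynomial of $F$ at $t_0$ of degree $C\log M$. With $C$ large, it approximates $F$ in $C^1$, within distance $2$ of $t_0$, to any prescribed small multiple of $M^{-2j-1}$. For each solution $t$, the map $t'\mapsto t'-DF(t)^{-1}(\hat F(t')-y)$ is then a contraction of the closed $\rho/3$-ball about $t$. Its fixed point is a nondegenerate solution of $\hat F=y$. These balls are disjoint, so Bézout's theorem bounds their number by $(C\log M)^j$.

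The area formula now gives $\delta\operatorname{vol}(E\cap\mathcal C)\le(C\log M)^j\operatorname{vol}F(E)$. The maxima of the Gaussian density over the lattice cubes have a finite sum, which proves the lemma. ∎

### A.2 Linear Factors and Proposition 1

Consider a rollout from $x$ that stays near the origin. Let $A_h,B_h$ be the Jacobians of $f$ at $(x_h,u_h)$, and define
$$\mathcal A_h=A_h\cdots A_1,\qquad\Gamma_h(x,U)=\mathcal A_h^{-1}B_h,\qquad\Gamma_{1:L}=[\Gamma_1,\dots,\Gamma_L].$$
Then
$$\frac{\partial x_{L+1}}{\partial u_{1:L}}=\mathcal A_L\Gamma_{1:L},\qquad\Gamma_{j+h}(x,U)=\mathcal A_j^{-1}\Gamma_h(x_{j+1},u_{j+1:j+h}).\tag{3}$$
Let $\mathcal P$ be the space of row vectors $p$ such that, for every $h$, $p\Gamma_h(0,U)$ is constant near $U=0$.

**Lemma 3.** *(i) Some linear factor $\psi$ has $\mathcal P$ as the row space of $D\psi(0)$, and the corresponding row space of every linear factor lies in $\mathcal P$. In local coordinates $x=(y,z)$ with $y=\psi(x)$, the dynamics are*
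$$y^+=\bar Ay+\bar Bu,\qquad z^+=f_z(y,z,u),$$
*and $\gamma_f=\gamma(A_z)$ for $A_z=\partial_zf_z(0)$.*

*(ii) In these coordinates, the $y$-rows of $\Gamma_h$ equal $\bar A^{-h}\bar B$. There are an integer $\kappa$ and $r_1>0$ such that, for all $\|x\|\le r_1$, all $p=(p^y,p^z)$ with $p^z\ne0$, all $q$ and all $\delta>0$,*
$$\operatorname{vol}\{U\in(r_1\mathcal B)^\kappa:\|p\Gamma_{1:\kappa}(x,U)-q\|\le\delta\}\le C(\delta/\|p^z\|)^{1/\kappa}.\tag{4}$$

**Proof.** (i) For any linear factor, differentiation gives $D\psi(x_{h+1})A_h=\bar AD\psi(x_h)$ and $D\psi(x_{h+1})B_h=\bar B$. The first identity at the origin shows that $\bar A$ is invertible. Together they give
$$D\psi(x)\Gamma_h(x,U)=\bar A^{-h}\bar B.\tag{5}$$
So the rows of $D\psi(0)$ lie in $\mathcal P$.

Conversely, (3) with $j=1$ and $u_1=0$ shows that $\mathcal PA^{-1}\subset\mathcal P$. Let the rows of $P$ be a basis of $\mathcal P$. Then $PA=\bar AP$ for some $\bar A$, and we put $\bar B=PB$. Start from $x_1=0$ and define $y_{L+1}=\sum_{h\le L}\bar A^{L-h}\bar Bu_h$. Since $P\Gamma_h(0,U)=PA^{-h}B=\bar A^{-h}\bar B$, (3) gives
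$$D_Uy_{L+1}=\bar A^LP\mathcal A_L^{-1}\,D_Ux_{L+1}.$$
For $L\ge n$, the map $U\mapsto x_{L+1}$ is a submersion at $0$, and the display shows that $y_{L+1}$ is locally constant on its fibers. Hence $y_{L+1}=\psi_L(x_{L+1})$ for an analytic $\psi_L$ with $D\psi_L(0)=P$.

Prepending a zero input changes neither endpoint, so $\psi_{n+1}=\psi_n=:\psi$. The identity $y_{n+2}=\bar Ay_{n+1}+\bar Bu_{n+1}$ then says that $\psi$ is a linear factor. The spectrum of any other factor is that of $A$ on an invariant subspace of $\mathcal P$, so $\psi$ maximizes $\gamma(\bar A)$. Finally, $A$ is block triangular in the coordinates $(y,z)$, which gives $\gamma_f=\gamma(A_z)$.

(ii) The first claim is (5). We may therefore absorb $p^y$ into $q$ and rescale to $\|p^z\|=1$. Then $p\notin\mathcal P$. By analyticity, some entry of some $p\Gamma_h(0,\cdot)$ has a nonzero directional derivative of some order $j\ge1$ at $0$. This derivative is bounded away from zero for nearby $(p,x,U)$. Cover the unit sphere of $p^z$ by finitely many such neighborhoods, let $\kappa$ bound all the resulting $h$ and $j$, and take $r_1$ small.

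We use the one-dimensional sublevel estimate (Carbery, Christ and Wright, 1999): if $|\phi^{(j)}|\ge c$ on an interval, then $\{|\phi|\le\delta\}$ has length at most $C_j(\delta/c)^{1/j}$. Applying it on lines in the chosen direction proves (4) for $\delta\le1$. The case $\delta>1$ is trivial. ∎

**Proof of Proposition 1.** If the linear map $p\mapsto D_U(p\Gamma_{1:n})(0,0)$ is injective, then $\mathcal P=0$. Its coefficients are polynomials in the quadratic part of $g$, so injectivity fails on an algebraic set. For $g=B(u\odot u)$ we have $\Gamma_h=A^{-h}B(I+2\operatorname{diag}u_h)$, and controllability makes the map injective. The algebraic set is therefore proper. ∎

### A.3 Lower Bound in Theorem 1

Assume $\gamma_f>0$, since otherwise there is nothing to prove. Near the origin we measure states in the coordinates $(y,z)$, with $z\in\mathbb R^{n_z}$. We decrease $r_1$ as needed. Call a rollout *$\beta$-small* on a time interval if $\|x_h\|,\|u_h\|\le r_1$ there and the sum of $\|x_h\|+\|u_h\|$ over the interval is at most $\beta$.

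**Lemma 4.** *Fix $y_1$ and the inputs. The set $\mathcal T$ of $z_1$ whose rollout is $\beta$-small on $[1,t]$ has volume at most $Ce^{-\gamma_ft+C\beta}$.*

**Proof.** All these rollouts have the same $y_h$. Split $z=(z^u,z^c)$ into the unstable and remaining spectral parts of $A_z$. In adapted norms, every matrix close to $A_z$ preserves the cone $\{\|v^c\|\le\|v^u\|\}$ and expands $\|v^u\|$ on it.

Fix $z_1^c$. The difference of two rollouts from this slice of $\mathcal T$ starts in the cone and evolves by averaged Jacobians $A_z+O(r_1)$. So $z_1^u\mapsto z_t^u$ is injective on the slice. The images of its tangent plane also stay in the cone. The Jacobian determinant of this map is therefore a product of $t-1$ factors of modulus $e^{\gamma_f}(1+O(\|x_h\|+\|u_h\|))$, and is at least $ce^{\gamma_ft-C\beta}$. Since the image is bounded, the slice has volume at most $Ce^{-\gamma_ft+C\beta}$. Integrate over $z_1^c$. ∎

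The plan is to show that the sampler spreads $z$ out within $O(\sqrt\Lambda)$ steps, after which Lemma 4 applies. By Lemma 1, after multiplying $\Lambda$ by a constant, we may assume that $\mathcal U$ is Gaussian with $\Sigma\preceq I$ and $\det\Sigma\ge e^{-\Lambda}$.

**Step 1: Windows and thick directions.** A successful rollout has bounded inputs and leaves the $r_1$-neighborhood at no more than $C$ times. The remaining times form at most $C$ intervals, which we call windows. By Cauchy–Schwarz, the rollout is $\beta$-small on each window with $\beta=C\sqrt H$. There are at most $H^C$ window patterns, and we fix one.

Let $L$ be the least multiple of $\kappa$ above $C_1\sqrt\Lambda$, where $C_1$ is large. Discard the windows of length at most $L$. The others have total length at least $H-CL$.

Fix a constant $\omega\ge1$ such that, for rollouts of at most $L$ steps near the origin, $e^{\omega L}$ bounds $\|\mathcal A_h^{\pm1}\|$, $\|\Gamma_{1:L}\|$ and the sensitivity of the states to small complex perturbations of the inputs. Put $\sigma=e^{-2\omega L}$. Let $W_0$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\sigma^2$. Since $\Sigma\preceq I$, its codimension is at most $\Lambda/L$.

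For a window $I$, number time from its start. Let $W_I\subset\mathbb R^{mL}$ consist of the $w\in W_0$ that are supported on the first $L$ steps of $I$ and satisfy $\sum_h\bar A^{-h}\bar Bw_h=0$. For large $C_1$, its orthogonal complement in $\mathbb R^{mL}$ satisfies
$$\dim W_I^\perp\le\Lambda/L+n\le L/(4\kappa^2).$$

**Step 2: The thick directions almost always move $z$.** Put $\delta=e^{-3\omega L}$. Call the window *degenerate* if the rollout is $\beta$-small on it and some unit vector $p=(0,p^z)$ satisfies $\operatorname{dist}(p\Gamma_{1:L},W_I^\perp)\le\delta$.

Fix the inputs before $I$, and hence its initial state. Take an $e^{-4\omega L}$-net of the unit vectors $p$ and a $\delta$-net of the $e^{\omega L}$-ball of $W_I^\perp$. The number of pairs $(p,q)$ of net points is at most
$$(3e^{4\omega L})^{n+L/(4\kappa^2)}=\exp(\omega L^2/\kappa^2+O(L)).$$
Degeneracy implies $\|p\Gamma_{1:L}-q\|\le3\delta$ for one of these pairs.

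Fix the pair and divide the $L$ steps into blocks of length $\kappa$. By (3), the block that starts after time $j$ must satisfy a condition of the form (4), with row vector $p\mathcal A_j^{-1}$. This vector depends only on earlier blocks. Since $\mathcal A_j$ is block lower triangular, its $z$-part has norm at least $e^{-\omega L}$. Integrating out the blocks from last to first bounds the volume of these inputs by
$$\big(Ce^{-2\omega L/\kappa}\big)^{L/\kappa}=\exp(-2\omega L^2/\kappa^2+O(L)).$$
On success the other inputs range over a set of volume at most $e^{CH}$, and the density is at most $e^{\Lambda/2}$. Hence success with a degenerate window has probability at most
$$\exp\big(\Lambda/2+CH-\omega L^2/\kappa^2+O(L)\big)\le H^{-H},$$
provided $C_1$ is large.

**Step 3: Nondegenerate windows.** Along $W_I$, the state $y_{L+1}$ is constant. By (3), the derivative of $z_{L+1}$ along $W_I$ is the $zz$-block of $\mathcal A_L$ times the $z$-rows of $\Gamma_{1:L}$. In a nondegenerate window, its $n_z$ singular values are at least $e^{-4\omega L}$.

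Fix an orthonormal basis of each $W_I$. By the Cauchy–Binet formula, some $n_z$ basis vectors, forming a matrix $E_I$, satisfy
$$|\det(D_Uz_{L+1}\,E_I)|\ge e^{-CL}.\tag{6}$$
There are at most $H^C$ choices of all the $E_I$, and we fix one. Their columns are jointly orthonormal and lie in $W_0$, so $\Sigma\succeq\sigma^2\sum_IE_IE_I^\top$. We can thus write
$$\mathcal U=U'+\sigma\sum_IE_I\xi_I,$$
with standard Gaussians $\xi_I$ that are independent of each other and of $U'$.

Let $\mathcal E_I$ be the event that the rollout is $\beta$-small on $I$ and (6) holds. By causality, it does not depend on the $\xi$'s of later windows. Condition on $U'$ and on the $\xi$'s of earlier windows. This fixes the initial state of $I$, the value of $y_{L+1}$ on $\mathcal E_I$, and the inputs in $I$ after step $L$.

By Lemma 4, the map $F(\xi_I)=z_{L+1}$ sends $\mathcal E_I$ into a set of volume at most $Ce^{-\gamma_f(|I|-L)+C\beta}$. Since $\sigma e^{\omega L}\to0$, $F$ is holomorphic and bounded on the complex $4$-neighborhood of $\mathcal E_I$. Its Jacobian determinant on $\mathcal E_I$ is at least $e^{-CL}$. Lemma 2 then bounds the conditional probability of $\mathcal E_I$ by $\exp(-\gamma_f|I|+CL+C\beta)$.

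Multiply over the windows and sum over all choices. The success probability is at most
$$H^C\exp(-\gamma_fH+CL+C\beta)+H^{C-H}\le\exp(-\gamma_fH+C\sqrt\Lambda).$$
For the last statement of the theorem, use the same argument with the single window $[1,H]$ and $\beta=CrH$. ∎

### A.4 Upper Bound in Theorem 1

**Reduction to $x_1=0$.** Begin with the steering sequence of Assumption 1, perturbed by independent Gaussian noise of standard deviation $e^{-C_2H}$. This uses $O(1)$ steps and $O(H)$ of the budget $\Lambda$. If $C_2$ is large, then with probability tending to one the steering error moves any subsequent rollout near the origin by at most $1/H$. A rollout whose later states and inputs are all $O(1/H)$ adds only $O(1/H)$ to the cost, so it succeeds. Here and in Appendix A.6, it therefore suffices to produce such rollouts from $x_1=0$.

**Lemma 5.** *Let $\tilde f$ be $C^2$ near the equilibrium $0$, with controllable linearization $(\tilde A,B)$. Let $\sigma=H^{-2n-2}$, $\|x_1\|\le\sigma$ and $n\le t\le H$, and apply inputs $v_{1:t}\sim\mathcal N(0,\sigma^2I)$. Then all states and inputs are at most $1/H$ with probability at least $H^{-C}e^{-\gamma(\tilde A)t}$. If $\gamma(\tilde A)=0$, the probability is at least $3/4$.*

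**Proof.** Let $s,\Pi,\tilde A_u$ refer to $\tilde A$. By controllability, there is an isometry $E$ from $\mathbb R^s$ into the inputs on the first $n$ steps such that $\zeta\mapsto\sum_{h\le n}\tilde A_u^{-h}\Pi B[E\zeta]_h$ is invertible. Decompose $v=v'+E\zeta$ orthogonally. With probability at least $3/4$, $\max_h\|v_h'\|\le\eta:=C\sigma\sqrt{\log H}$. Fix such a $v'$, and a target $b\in\operatorname{ran}\Pi$ with $\|b\|\le\sigma$.

For a forcing $e$ with $\max_h\|e_h\|\le\eta$, exactly one $\zeta$ makes the solution of $x_{h+1}=\tilde Ax_h+Bv_h+e_h$ satisfy $\Pi x_{t+1}=b$. It has $\|\zeta\|\le C\eta$, and (1) gives $\|x_h\|\le CH^n\eta$. The nonlinear residuals along this solution are at most $CH^{2n}\eta^2\le\eta$. By Brouwer's theorem, some $e$ equals its own sequence of residuals, and so yields a true rollout. This settles the case $s=0$.

For $s\ge1$, let $Z$ be the set of $\|\zeta\|\le C\eta$ whose rollout stays within $1/H$. We have shown that the image of $Z$ under $\zeta\mapsto\Pi x_{t+1}$ contains $\sigma\mathcal B$. The matrix $\wedge^s\tilde A$ has a simple dominant eigenvalue of modulus $e^{\gamma(\tilde A)}$, so this is its operator norm in a suitable norm. On $Z$, the state Jacobians are $\tilde A+O(1/H)$. The Jacobian determinant of the map is therefore at most $Ce^{\gamma(\tilde A)t}$, and $\operatorname{vol}Z\ge c\sigma^se^{-\gamma(\tilde A)t}$. The density of $\zeta$ on $Z$ is at least $\sigma^{-s}H^{-C}$. ∎

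Take the factor $\psi$ of Lemma 3 and a gain $\bar K$ with $\bar A+\bar B\bar K$ stable. Define
$$u_h=\bar K\hat y_h+v_h,\qquad\hat y_{h+1}=\bar A\hat y_h+\bar Bu_h,\qquad\hat y_1=0.$$
The map $v\mapsto U$ is linear with determinant one, so a Gaussian $v$ gives a Gaussian $U$ with the same covariance determinant. While the rollout is near the origin, $\hat y_h=\psi(x_h)$ exactly. The rollout thus follows $\tilde f(x,v)=f(x,\bar K\psi(x)+v)$, whose linearization is controllable and has $\gamma(\tilde A)=\gamma_f$.

Let the $v_h$ be independent, with standard deviation $\sigma e^{-C_3\tau}$ for $h\le\tau$ and $\sigma$ afterward. Then $\log(1/\det\Sigma)\le C\tau^2+CH\log H$. For large $C_3$, the rollout stays within $\sigma$ up to time $\tau+1$ with probability at least $3/4$. There are three cases.

- If $\gamma_f=0$, take $\tau=0$. Lemma 5 gives $N_H\le2$.
- If $\Lambda\ge C_4H^2$ with $C_4$ large, take $\tau=H$. Again $N_H\le2$.
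- Otherwise take $\tau=\lfloor c\sqrt\Lambda\rfloor\le H/2$. Lemma 5 on the remaining steps gives $\log N_H\le\gamma_f(H-\tau)+C\log H$.

This proves the upper bound. ∎

### A.5 Lower Bounds in Theorem 2

Write $\gamma=\gamma(A)$. Index the scalar inputs by $i=(h,j)$, and put $v_i=A_u^{-h}\Pi B_j$. Then
$$\Pi x_{H+1}=A_u^H(\Pi x_1+\Phi(U)),\qquad\Phi(U)=\sum_iv_i\varphi(u_i).$$
Let $G$ be the success set. At the fixed level $\bar J$, let $\Omega$ be a small interval about $0$ and $\varrho(u)=\min(1,|u|)$. In case (c), let $\Omega=[-H^C,H^C]$ and let $\varrho(u)$ be the distance to the real zeros of $\varphi''$, capped at $1$. Both cases have the following properties.

- $G\subset H^C\mathcal B$ and $\operatorname{vol}\Phi(G)\le H^Ce^{-\gamma H}$.
- $\varphi$ is holomorphic and bounded by $H^C$ within a fixed complex distance of the values taken by the coordinates on $G$.
- All but at most $C$ coordinates of each $U\in G$ lie in $\Omega$.
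- On $\Omega$, $|\varphi''|\ge c\varrho^{k-2}$, the map $\varphi'$ is at most $H^C$-to-one, and $\int_\Omega\varrho^{-1+1/H}\le H^C$.

By Lemma 1, we may take $\mathcal U=U_{\rm in}+\Sigma^{1/2}\xi$ with $\det\Sigma\ge e^{-\Lambda}H^{-CH}$ and $\Sigma\preceq H^{-a'}I$. Choose $a'$ so large that $Y(U)=D\Phi(U)\Sigma^{1/2}$ has norm at most $1$ on $G$. Put $\Delta=\det(YY^\top)^{1/2}$.

**Step 1: A determinant estimate.** Let $\mu_1,\dots,\mu_s$ be the eigenvalues of $A_u^{-1}$, and let $v=\Pi B_j$. Vandermonde's formula gives
$$\det[v,A_u^{-\tau}v,\dots,A_u^{-(s-1)\tau}v]=\det[v,A_u^{-1}v,\dots,A_u^{-(s-1)}v]\prod_{l<l'}\frac{\mu_{l'}^\tau-\mu_l^\tau}{\mu_{l'}-\mu_l}.$$
The identity extends by continuity to repeated eigenvalues, where the quotient is $\tau\mu_l^{\tau-1}$. The determinant on the right is nonzero by controllability.

Consider the ratios $\vartheta\ne1$ of eigenvalues with equal modulus. The integers $\tau$ that satisfy $|\vartheta^{\tau-1}-1|\le|\vartheta-1|/2$ for all of them have bounded gaps, because torus rotations are uniformly recurrent. Choose such a $\tau$ at most $\sqrt{k\Lambda/(mS)}$ and within $O(1)$ of it. Then $s\tau\le H$ and $|\vartheta^\tau-1|\ge|\vartheta-1|/2$. Each quotient above therefore has modulus at least $ce^{-\tau\min(\ell_l,\ell_{l'})}$, and the determinant has modulus at least $ce^{-\tau(S-\gamma)/2}$.

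For any $s\times s$ matrix $Z$ and $h\le\tau$, Hadamard's inequality now gives
$$\prod_{l=0}^{s-1}\|Zv_{(h+l\tau,j)}\|\ge c\,|\det Z|\,e^{-\gamma h-\tau(S-\gamma)/2}.$$
Multiplying over $h\le\tau$ and $j\le m$, we obtain
$$\prod_{h\le s\tau,\ j\le m}\|Zv_{(h,j)}\|\ge\exp\big(m\tau\log|\det Z|-mS\tau^2/2-CH\big).\tag{7}$$
Set $b=S\tau+C_1H\log H/\tau$, with $C_1$ chosen below. Then $b=\sqrt{kS\Lambda/m}+O(H\log H/\sqrt\Lambda)$ and $b\le(S+1)H$.

**Step 2: The case $\Delta\ge e^{-b}$.** By Cauchy–Binet, some $s$ coordinates of $\xi$ give a minor of $Y$ of size at least $e^{-b}d^{-s}$. For each choice of these coordinates, condition on the others and apply Lemma 2 to $\Phi$, with $M=e^{CH}$. This gives
$$\mathbb P(\mathcal U\in G,\ \Delta\ge e^{-b})\le H^Ce^{-\gamma H+b}.\tag{8}$$

**Step 3: Covering the case $\Delta<e^{-b}$.** Fix such a $U\in G$. Let $\sigma_l\le1$ be the singular values of $Y$. Let the rows of $Z$ be the left singular vectors of $Y$, scaled by $\min(1/\sigma_l,e^b)$. Then $\|ZY\|\le1$, $\|Z\|\le e^b$ and $|\det Z|\ge e^b$.

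A uniformly random unit row vector $\theta$ satisfies $\mathbb E\log|\theta w|=\log\|w\|-O(1)$ for every $w\neq0$. By (7), some $p=\theta Z$ therefore has
$$\prod_{h\le s\tau,\ j\le m}|pv_{(h,j)}|\ge e^{k\Lambda/2-CH}H^{C_1H}.$$
Let $I$ be the set of indices in this product with $|pv_i|\ge1$ and $u_i\in\Omega$. Passing to $I$ removes only factors below one and at most $C$ factors of size at most $e^{CH}$. Next round $p$ to a lattice of small constant mesh, which at worst halves each remaining factor. We obtain
$$\|pY\|\le2,\qquad\prod_{i\in I}|pv_i|\ge e^{k\Lambda/2-CH}H^{C_1H}.\tag{9}$$
There are at most $e^{CH}$ possible pairs $(p,I)$.

**Step 4: The probability for one pair.** Fix $(p,I)$ satisfying the second inequality in (9), and let $q_i(U)=(pv_i)\varphi'(u_i)$. The first inequality says that $q^\top\Sigma q\le4$. Let $E$ be the set of $U\in H^C\mathcal B$ that satisfy it and have $u_i\in\Omega$ for $i\in I$.

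With the coordinates outside $I$ fixed, $q_I$ lies in an ellipsoid of volume at most $e^{CH}(\det\Sigma_{II})^{-1/2}$. This is at most $H^{CH}e^{\Lambda/2}$, since $\det\Sigma\le\det\Sigma_{II}$ by Fischer's inequality and $\Sigma\preceq I$. Change variables from $u_I$ to $q_I$, with multiplicity at most $H^{CH}$, and integrate over the other coordinates. Writing $w(U)=\prod_{i\in I}\varrho(u_i)$, (9) gives
$$\int_Ew^{k-2}\,dU\le H^{(C-C_1)H}e^{-(k-1)\Lambda/2}.\tag{10}$$
Put $w_0=e^{-\Lambda/2}H^{-C_2H}$. Since $\Lambda\le CH^2$,
$$\operatorname{vol}(E\cap\{w\le w_0\})\le w_0^{1-1/H}\int_Ew^{-1+1/H}\,dU\le H^{CH}w_0.$$
Using (10) on the rest of $E$, we get
$$\operatorname{vol}E\le e^{-\Lambda/2}\big(H^{(C-C_2)H}+H^{(C-C_1+(k-2)C_2)H}\big),$$
where $C$ does not depend on $C_1$ or $C_2$. The density of $\mathcal U$ is at most $e^{\Lambda/2}H^{CH}$. Choose first $C_2$ and then $C_1$ large, and sum over the pairs $(p,I)$. This gives $\mathbb P(\mathcal U\in G,\ \Delta<e^{-b})\le H^{-H}$. Together with (8), it proves the lower bound in (a).

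**Part (b).** The argument applies unchanged when $\Pi$ projects only onto the $s_1$ eigenvalues of modulus $e^{\ell_1}$. Then $\gamma$ becomes $s_1\ell_1$, $S$ becomes $s_1^2\ell_1$, and the allowed range becomes $\Lambda\le\Lambda_*$. For $\Lambda_*/2\le\Lambda\le\Lambda_*-CH\log H$, it gives
$$\log N_H\ge s_1\ell_1H\big(1-\sqrt{\Lambda/\Lambda_*}\big)-O(\log H)\ge c(\Lambda_*-\Lambda)/H.$$
Smaller $\Lambda$ follow by monotonicity. ∎

### A.6 Upper Bounds in Theorem 2

Raising the cost level only helps, so it suffices to treat $\bar J$. We use the reduction to $x_1=0$ and analyze Algorithm 1. Note that $\sum_ib_i=S\tau$, $\chi(H)=0$ and $\sum_{h\ge1}\chi(h)\le\int_0^\infty\chi=S\tau^2/2$.

The map from the injected noise to $\hat U$ has determinant one, and Step 4 of the algorithm only increases the covariance. Hence
$$\log(1/\det\Sigma)\le mS\tau^2/k+CH\log H.$$
We can therefore take $\tau=\lfloor\sqrt{k(\Lambda-CH\log H)/(mS)}\rfloor$. In the range of part (a), this gives $s\tau\le H-c\log H$, which leaves room for the steering steps. It also gives
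$$S\tau=\sqrt{kS\Lambda/m}-O(H\log H/\sqrt\Lambda).$$

Since $A+BK$ is nilpotent and $\chi$ is $\ell_1$-Lipschitz, with probability at least $3/4$ we have $\|\hat x_h\|,\|\hat u_h\|\le H\sigma e^{-\chi(h)/k}$ for all $h$. Fix such a $\hat U$. Controllability gives
$$\|w_i\|\le Ce^{-b_i}\|A_u^{(i-1)\tau}e_i\|\le CH^ne^{-\chi((i-1)\tau)}.$$
As $\chi$ is nonnegative and nonincreasing, for $\|\zeta\|\le1$ both $\|u_h\|$ and $\|D_\zeta u_h\|$ are at most $CH^n\sigma e^{-\chi(h)/k}$.

Define $Te_i=e^{b_i}e_i$, so that $\|TA_u^{-h}\|\le CH^ne^{\chi(h)}$. Subtracting the linear model from the true dynamics gives
$$\Pi(x_{H+1}-\hat x_{H+1})=\sigma A_u^HT^{-1}(\zeta+\Psi(\zeta)),\qquad\Psi(\zeta)=\sigma^{-1}\sum_hTA_u^{-h}\Pi B\,(\varphi(u_h)-u_h).$$
Since $\varphi(u)-u=O(|u|^k)$, the factors $e^{\pm\chi(h)}$ cancel in each term. For large $a$, on the unit ball,
$$\|\Psi\|,\ \|D\Psi\|\le CH^{1+n+nk}\sigma^{k-1}\le1/4.$$
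Thus $\zeta\mapsto\zeta+\Psi(\zeta)$ is $5/4$-Lipschitz on $\mathcal B$, and its image contains $\frac12\mathcal B$ by the contraction principle.

The ellipsoid $\mathcal O=cH^{-n}TA_u^{-H}\mathcal B$ lies in $\frac12\mathcal B$ and has volume at least $H^{-C}e^{S\tau-\gamma H}$. So, with probability at least $H^{-C}e^{S\tau-\gamma H}$, we have $\|\zeta\|\le1$ and $\zeta+\Psi(\zeta)\in\mathcal O$. On this event, $\|\Pi(x_{H+1}-\hat x_{H+1})\|\le\sigma$. Applying (1) to $x-\hat x$ gives $\|x_h\|\le CH^{2n}\sigma\le1/H$ for all $h$, and the rollout succeeds. This proves (a).

For (b), use $\chi(t)=\ell_1\max(H-t,0)$ and return $\hat U$ without the correction. Then $\log(1/\det\Sigma)\le\Lambda_*+CH\log H$. On the same event of probability at least $3/4$,
$$\|\Pi(x_{H+1}-\hat x_{H+1})\|\le\sum_hCH^ne^{\ell_1(H-h)}(H\sigma)^ke^{-\chi(h)}\le\sigma .$$
By (1) the rollout succeeds, so $N_H\le2$. ∎
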